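# Degrees of Freedom for the Subset Anderson–Rubin Test in Linear Models with Unidentified Nuisance Parameters

Claude

*Autonomous unpublished manuscript*

**Abstract.** Inoue, Jordà and Kuersteiner (2025) state that the continuously updated subset Anderson–Rubin (AR) statistic, with $d$ moment conditions and $m$ nuisance parameters, can be compared with $\chi^2_{d-m}$ critical values regardless of identification. We show that this fails even for fixed distributions, and we find out how much of it is true. We study linear models with an arbitrary nonsingular long run covariance and an unrestricted nuisance parameter. Each direction of that parameter may be identified or unidentified, but not weakly identified. The $\chi^2_{d-m}$ test is valid for all such models if and only if $d-m$ is divisible by a power of two larger than $m$. The integer in $[d-m,d]$ that is divisible by the highest power of two is always a valid number of degrees of freedom, and for $m\le7$ no smaller critical value is valid. For large $m$, complete non-identification and infinitely many $d$, the number of degrees of freedom that can be subtracted equals the least codimension of an immersion of $\mathbb{RP}^m$ in Euclidean space. Our upper bounds come from a homotopy version of Gromov's Gaussian waist inequality. Once weak identification is allowed and $d$ is large enough, not even three degrees of freedom can be subtracted, whatever $m$ is. This is so even for stationary, Gaussian, homoskedastic data with strictly exogenous instruments.

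*JEL classification codes:* C12, C22, C26, C36.

## 1 Introduction

We ask how many degrees of freedom are removed when the criterion function of the continuous updating estimator (CUE) is minimized over nuisance parameters that need not be identified. With $d$ moment conditions and $m$ nuisance parameters, Theorem 3.1 of Inoue, Jordà and Kuersteiner (2025), IJK25, gives the answer $m$. It is stated for general heteroskedasticity and dependence, and for unidentified, partially, weakly and strongly identified parameters.

We separate weak identification from the other three cases. In those three cases, and for linear moment conditions with arbitrary covariance, the answer depends on the binary digits of $d$ and $m$. With one nuisance parameter the test of IJK25 is valid if and only if $d$ is odd. With $d=4$ and $m=3$ its rejection probability at the 5% level can approach 43%, while with $d=7$ and $m=3$ it is valid. We give the validity criterion for all $d>m$, and the exact least favorable distribution for all $d$ when $m\le7$. An exact answer for all $m$ would solve the immersion problem for real projective spaces of large dimension. Under weak identification we show that serial correlation alone can remove almost the whole correction.

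Stock and Wright (2000) obtain the $\chi^2_{d-m}$ limit when the nuisance parameters are strongly identified. The projection method (Dufour and Taamouti, 2005) needs no identification and uses $\chi^2_d$. Guggenberger, Kleibergen, Mavroeidis and Chen (2012), GKMC12, prove that $\chi^2_{d-m}$ is uniformly valid in the homoskedastic linear model, where the covariance is a Kronecker product. Guggenberger, Kleibergen and Mavroeidis (2019, 2024) and Hoekstra and Windmeijer (2026) refine the critical value under exact or approximate Kronecker structure. Andrews (2017) handles general covariances with a two step test. Lee (2015), a manuscript that we know only through citations, shows that the result of GKMC12 can fail under general covariance. We are not aware of an earlier description of the dimensions in which it survives.

The AR statistic is also the rank statistic of Cragg and Donald (1997), and lack of identification means that the true rank is below the hypothesized rank. Chen and Fang (2019) show that rank tests can overreject at such points. The limit there is the squared distance from a Gaussian vector to a tangent cone (Chernoff, 1954; Drton, 2009). Our task is to bound this distance for every covariance matrix.

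Our method is closest to the waist inequality of Gromov (2003). In the form given by Akopyan and Karasev (2020, Theorem 4.2), it bounds the distance from a Gaussian vector to the zero set of an odd map into $\mathbb R^\nu$. The rank deficient matrices are not given to us as such a zero set. We prove the same bound for every closed symmetric set that meets all odd images of the sphere $S^\nu$. The idea of degenerating a Gaussian measure to low rank Gaussians centered on the set is used by Klartag (2018) for complex analytic sets. Our use of the Morse index follows the proof of the Lefschetz theorem by Andreotti and Frankel (1959). The remaining ingredients come from the classical theory of nonsingular bilinear maps, surveyed by Shapiro (2000, Chapter 12).

Section 2 defines the statistic. Section 3 states the assumptions and results and explains the main step. Section 4 treats instrumental variables and local projections. Proofs are in the Appendix.

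## 2 Test Statistics

The null hypothesis is $H_0:\beta=\beta_0$, and $\gamma\in\mathbb R^m$ is a nuisance parameter. Under $H_0$ the $d$ moment functions are linear in $\gamma$:
$$g_t(\beta_0,\gamma)=f_t\,a,\qquad a=(1,-\gamma')',$$
where $f_t$ is an observed $d\times(m+1)$ matrix. In a linear instrumental variables model, $f_t=z_t(y_t-x_t'\beta_0,\;w_t')$. Throughout, $d>m\ge1$ and $k=d-m$.

Let $\hat M_n=n^{-1}\sum_t f_t$, and let $\hat\Sigma_n$ estimate the long run covariance of $\operatorname{vec}f_t$. The CUE weight matrix and the subset AR statistic are
$$\hat\Omega_n(\gamma)=(a'\otimes I_d)\hat\Sigma_n(a\otimes I_d),\qquad \mathrm{AR}_n=\inf_{\gamma\in\mathbb R^m} n\,a'\hat M_n'\hat\Omega_n(\gamma)^{-1}\hat M_na .$$
Write $c_{1-\alpha,j}$ for the $1-\alpha$ quantile of $\chi^2_j$. The test of IJK25 rejects when $\mathrm{AR}_n>c_{1-\alpha,k}$.

As in GKMC12, we minimize over all of $\mathbb R^m$, and our upper bounds need this. Restricting $\gamma$ to a compact set increases the statistic, so our lower bounds also hold in that case.

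Call a matrix *deficient* if its columns are linearly dependent. For positive definite $S$, put $\|X\|_S^2=\operatorname{vec}(X)'S^{-1}\operatorname{vec}(X)$ and
$$D_S(X)=\min\{\|X-Y\|_S^2: Y\text{ deficient}\}.$$
The minimum over those $Y$ with $Ya=0$ is a generalized least squares problem. Solving it gives
$$D_S(X)=\min_{|a|=1}\;a'X'\big[(a'\otimes I)S(a\otimes I)\big]^{-1}Xa. \tag{1}$$
The criterion in (1) is continuous and invariant to the scale of $a$. Hence $\mathrm{AR}_n=D_{\hat\Sigma_n}(\sqrt n\hat M_n)$ whenever $\hat\Sigma_n$ is positive definite.

## 3 Theoretical Results

The distribution of the data may depend on $n$. Let $M_n=E\hat M_n$.

**Assumption 1.** $M_n(1,-\gamma_n')'=0$ for some $\gamma_n$, and $\sqrt n\operatorname{vec}(\hat M_n-M_n)\to_d N(0,\Sigma)$ with $\Sigma$ positive definite.

This is the null hypothesis together with the central limit theorem in Assumption 6 of IJK25. No structure is imposed on $\Sigma$.

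**Assumption 2.** $\hat\Sigma_n-\kappa_n\operatorname{vec}(\hat M_n)\operatorname{vec}(\hat M_n)'\to_p\Sigma$ for some constants $0\le\kappa_n=o(n)$.

Centered estimators have $\kappa_n=0$. The uncentered estimator for iid data has $\kappa_n=1$. For stationary data and a bandwidth of order $o(\sqrt n)$, the uncentered kernel estimator of IJK25 qualifies under the usual conditions (Andrews, 1991), with $\kappa_n$ of the order of the bandwidth.

**Assumption 3.** For some $s\in\{0,\dots,m\}$, exactly $m-s$ singular values of $\sqrt nM_n$ diverge, and the other $s+1$ converge to zero.

Here $s$ counts the unidentified directions of $\gamma$. The assumption holds automatically when $M_n$ does not depend on $n$. It also permits identification that fades more slowly or more quickly than $n^{-1/2}$. It excludes weak identification at exactly that rate.

For $c>0$ define
$$R_s(c)=\sup\ \limsup_{n\to\infty}P(\mathrm{AR}_n>c),\qquad R(c)=\max_{0\le s\le m}R_s(c),$$
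where the supremum is over all models satisfying Assumptions 1–3 with the given $s$. Let $\nu^*$ be the integer in $[d-m,d]$ that is divisible by the highest power of two. It is unique, because a multiple of $2^{e+1}$ lies between any two odd multiples of $2^e$.

**Theorem 3.1.** *Under Assumptions 1–3 the following hold for every $c>0$.*

*(i) $R(c)\le P(\chi^2_{\nu^*}>c)$.*

*(ii) If $\nu^*-k\le7$, and in particular if $m\le7$, then $R(c)=P(\chi^2_{\nu^*}>c)$.*

*(iii) If $k$ is divisible by a power of two larger than $m$, then $R(c)=P(\chi^2_k>c)$. Otherwise $R(c)\ge P(\chi^2_{k+1}>c)$.*

The lower bounds in Theorems 3.1–3.3 are approached by fixed iid Gaussian distributions for $f_t$, which satisfy Assumptions 1–6 of IJK25. Part (iii) therefore contradicts their Theorem 3.1.

The error is in their Lemma 3.1(iii), which equates two matrices up to $o_p(1)$. By their Lemma A.2 the first is a projection of rank $m$. The second has the rank of the limiting Jacobian. When that rank is below $m$, the difference has norm at least one with probability approaching one.

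Theorem 3.1 follows from a result for each $s$. Consider matrices with $k+s$ rows and $s+1$ columns, and define three integers:

- $b(k,s)$ is the largest dimension of a linear space of such matrices in which only $0$ is deficient.
- $\sigma(k,s)$ is the largest $j$ for which some continuous odd map from $S^{j-1}$ takes values in the non-deficient matrices.
- $h(k,s)=\min\{i\ge k:\binom{k+s}{i}\text{ is odd}\}$.

**Theorem 3.2.** *Under Assumptions 1–3, for every $c>0$ and $0\le s\le m$,*
$$P(\chi^2_{b(k,s)}>c)\le R_s(c)\le P(\chi^2_{\sigma(k,s)}>c)\le P(\chi^2_{h(k,s)}>c).$$
*If $s\le7$, all four quantities are equal.*

For larger $s$ we need finer invariants. Let $\mathcal L$ be the tautological line bundle over $\mathbb{RP}^m$, and let $d\mathcal L$ be the sum of $d$ copies. Define $\operatorname{gd}(d,m)$ so that $d-\operatorname{gd}(d,m)$ is the largest number of everywhere independent sections of $d\mathcal L$. Let $\operatorname{imm}(m)$ be the least dimension of a Euclidean space in which $\mathbb{RP}^m$ can be immersed.

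**Theorem 3.3.** *Let Assumptions 1–3 hold with $s=m$, and let $c>0$. For each $m$ there is a $d_0(m)$ with the following properties.*

*(i) If $d\ge d_0(m)$, then $R_m(c)\ge P(\chi^2_{d-\operatorname{gd}(d,m)}>c)$, with equality when $2\operatorname{gd}(d,m)\ge m+3$.*

*(ii) If $m$ is sufficiently large, $d\ge d_0(m)$, and $2^m$ divides $d+m+1$, then*
$$R_m(c)=P\big(\chi^2_{d-(\operatorname{imm}(m)-m)}>c\big).$$

Determining $\operatorname{imm}(m)$ for all $m$ is a long-standing problem in topology. Outside the cases above we have only the bounds of Theorem 3.2.

The last theorem shows that Assumption 3 cannot be dropped from Theorem 3.1. It uses no heteroskedasticity, nonstationarity or nonlinearity.

**Theorem 3.4.** *Fix $m\ge1$ and $0<\alpha<1$. For every sufficiently large $d$ there is a single equation linear model with $d$ weak instruments that satisfies Assumptions 1 and 2 and has*
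$$\liminf_{n\to\infty}P(\mathrm{AR}_n>c_{1-\alpha,d-3})>\alpha .$$
*The instruments are a stationary Gaussian VAR(1) independent of all errors. The structural errors are iid Gaussian, and the first stage errors are a Gaussian moving average.*

The model has persistent instruments and a nearly singular $\Sigma$. We do not claim that two degrees of freedom can always be subtracted in this class.

The difficulty in the upper bounds is that $\Sigma$ is arbitrary, so the cone of deficient matrices can be distorted by any invertible linear map. Its topology is unchanged by such maps. The next lemma turns that topological information into a sharp probability bound.

**Lemma 3.1.** *Let $\mathcal X\subset\mathbb R^N$ be closed with $\mathcal X=-\mathcal X$, and let $\nu\ge1$. Suppose that every continuous odd map $S^\nu\to\mathbb R^N$ takes a value in $\mathcal X$. Then for $Z\sim N(0,I_N)$ and every $c>0$,*
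$$P(\operatorname{dist}(Z,\mathcal X)^2>c)\le P(\chi^2_\nu>c).$$

To see the idea, let $F(x,C)$ be the probability that $N(x,C)$ gives to the points at squared distance more than $c$ from $\mathcal X$. If $x\in\mathcal X$, $C\preceq I$ and $C$ has rank $\nu$, then $F(x,C)\le P(\chi^2_\nu>c)$. We start at $(0,I)$ and try to lower the rank of $C$ while keeping $F$ near or above its initial value.

The heat equation gives $\partial F/\partial C=\frac12\nabla_x^2F$. So wherever shrinking $C$ would lower $F$, the function $F$ is convex in $x$ along the range of $C$. As long as the rank exceeds $\nu$, this leaves at least $\nu+1$ directions in which to move. A whole odd $\nu$-sphere of Gaussian measures can therefore be carried down to rank approximately $\nu$. By hypothesis, one of them is centered on $\mathcal X$.

## 4 Examples

### 4.1 Linear Instrumental Variables

The smallest counterexample has $d=2$ and $m=1$. Let $u_t,v_t$ be independent iid $N(0,I_2)$ sequences, and let $J$ be the rotation by a right angle. Put $f_t=(u_t,\ Ju_t+\eta v_t)$.

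At $\eta=0$ the moment function is $(I-\gamma J)u_t$. The matrix $I-\gamma J$ is always invertible, so the CUE criterion does not depend on $\gamma$. For small $\eta>0$ all assumptions hold and the limit of $\mathrm{AR}_n$ is close to $\chi^2_2$. By Theorem 3.1, nothing of this kind can happen with $d=3$.

The iid examples are systems of $d$ equations, which IJK25 allow. When $s=m$ they can also be written as a single equation with serial dependence. List the rows of each $f_t$ in $d$ consecutive periods, and use $d$ seasonal dummies as instruments. We make no claim that the lower bounds are attained by a single equation with independent observations. The upper bounds apply to that case as well.

### 4.2 Local Projections

IJK25 propose intervals for one impulse response that treat the other responses as nuisance parameters. Take a scalar policy variable $x_t$, $\ell$ instruments $z_t$, no controls, and the moments $z_t(y_{t+j}-\beta(j)x_t)$ for $j=0,\dots,H$. We test $\beta(0)=\beta_0$, so that $d=\ell(H+1)$ and $m=H$. The CUE is a function of the sample mean and the estimated long run covariance of
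$$f_t^{LP}=z_t(y_t-\beta_0x_t,\ y_{t+1},\dots,y_{t+H},\ x_t).$$
With relevant instruments the $\chi^2_{d-H}$ limit is classical. The other case is as follows.

**Proposition 4.1.** *Suppose that $Ef_t^{LP}=0$. Suppose also that $n^{-1/2}\sum_t\operatorname{vec}f_t^{LP}\to_dN(0,\Sigma)$, where $\Sigma$ is positive definite and consistently estimated. If $\binom{\ell-1+H}{H}$ is odd, the limit of the subset AR statistic is stochastically bounded by $\chi^2_{d-H}$. For $\ell=2$, this bound holds for all $\Sigma$ if and only if $H$ is even.*

### 4.3 Implementation

Under Assumptions 1–3 the only change needed is to replace $d-m$ by $\nu^*$ in the critical value. This gives no protection against weak identification. Table 1 evaluates the formula in Theorem 3.1(ii).

**Table 1.** The value of $\nu^*$ and, in parentheses, the largest limiting rejection probability of the nominal 5% test of IJK25 under Assumptions 1–3.

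| $d-m$ | $m=1$ | $m=2$ | $m=3$ | $m=4$ | $m=5$ | $m=6$ | $m=7$ |
|---|---|---|---|---|---|---|---|
| 1 | 2 (.15) | 2 (.15) | 4 (.43) | 4 (.43) | 4 (.43) | 4 (.43) | 8 (.87) |
| 2 | 2 (.05) | 4 (.20) | 4 (.20) | 4 (.20) | 4 (.20) | 8 (.65) | 8 (.65) |
| 3 | 4 (.10) | 4 (.10) | 4 (.10) | 4 (.10) | 8 (.45) | 8 (.45) | 8 (.45) |
| 4 | 4 (.05) | 4 (.05) | 4 (.05) | 8 (.30) | 8 (.30) | 8 (.30) | 8 (.30) |

## 5 Conclusions

For linear moment conditions with arbitrary covariance, an unrestricted nuisance parameter and no weak identification, the conclusion of IJK25 holds exactly when $d-m$ is divisible by a power of two larger than $m$. In the other dimensions $\chi^2_{\nu^*}$ is a valid replacement, and it is the best one for up to seven nuisance parameters. With weak identification and enough instruments, serial correlation alone rules out subtracting three degrees of freedom.

## References

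Akopyan, A., Karasev, R., 2020. Gromov's waist of non-radial Gaussian measures and radial non-Gaussian measures. In *Geometric Aspects of Functional Analysis*. Springer. arXiv:1808.07350.

Andreotti, A., Frankel, T., 1959. The Lefschetz theorem on hyperplane sections. *Annals of Mathematics* 69.

Andrews, D.W.K., 1991. Heteroskedasticity and autocorrelation consistent covariance matrix estimation. *Econometrica* 59.

Andrews, D.W.K., 2017. Identification-robust subvector inference. Cowles Foundation Discussion Paper 2105.

Atiyah, M., Bott, R., 1964. On the periodicity theorem for complex vector bundles. *Acta Mathematica* 112.

Chen, Q., Fang, Z., 2019. Improved inference on the rank of a matrix. *Quantitative Economics* 10.

Chernoff, H., 1954. On the distribution of the likelihood ratio. *Annals of Mathematical Statistics* 25.

Cragg, J.G., Donald, S.G., 1997. Inferring the rank of a matrix. *Journal of Econometrics* 76.

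Davis, D.M., 1984. A strong non-immersion theorem for real projective spaces. *Annals of Mathematics* 120.

Drton, M., 2009. Likelihood ratio tests and singularities. *Annals of Statistics* 37.

Dufour, J.M., Taamouti, M., 2005. Projection-based statistical inference in linear structural models with possibly weak instruments. *Econometrica* 73.

Gromov, M., 2003. Isoperimetry of waists and concentration of maps. *Geometric and Functional Analysis* 13.

Guggenberger, P., Kleibergen, F., Mavroeidis, S., 2019. A more powerful subvector Anderson Rubin test in linear instrumental variables regression. *Quantitative Economics* 10.

Guggenberger, P., Kleibergen, F., Mavroeidis, S., 2024. A powerful subvector Anderson–Rubin test in linear instrumental variables regression with conditional heteroskedasticity. *Econometric Theory* 40.

Guggenberger, P., Kleibergen, F., Mavroeidis, S., Chen, L., 2012. On the asymptotic sizes of subset Anderson–Rubin and Lagrange multiplier tests in linear instrumental variables regression. *Econometrica* 80.

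Haefliger, A., Hirsch, M.W., 1962. Immersions in the stable range. *Annals of Mathematics* 75.

Hirsch, M.W., 1959. Immersions of manifolds. *Transactions of the American Mathematical Society* 93.

Hoekstra, J., Windmeijer, F., 2026. Best feasible conditional critical values for a more powerful subvector Anderson-Rubin test. arXiv:2601.17843.

Hopf, H., 1941. Ein topologischer Beitrag zur reellen Algebra. *Commentarii Mathematici Helvetici* 13.

Inoue, A., Jordà, Ò., Kuersteiner, G.M., 2025. Uniform validity of the subset Anderson-Rubin test under heteroskedasticity and nonlinearity. arXiv:2507.01167.

Klartag, B., 2018. Eldan's stochastic localization and tubular neighborhoods of complex-analytic sets. *Journal of Geometric Analysis* 28.

Lee, J., 2015. Asymptotic sizes of subset Anderson-Rubin tests with weakly identified nuisance parameters and general covariance structure. Manuscript, MIT.

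Milnor, J., 1963. *Morse Theory*. Princeton University Press.

Shapiro, D.B., 2000. *Compositions of Quadratic Forms*. De Gruyter.

Stock, J., Wright, J., 2000. GMM with weak identification. *Econometrica* 68.

## A Proofs

### A.1 Preliminaries

We use four known results from topology.

**(T1) Morse theory.** Let $\Psi$ be a smooth function with compact sublevel sets on a manifold without boundary. Suppose that its Hessian has at least $\nu+1$ negative eigenvalues at every critical point with $\Psi\ge t$. Then for each $t'>t$, every map of a finite $\nu$-dimensional complex into the manifold is homotopic to a map into $\{\Psi<t'\}$.

For Morse functions this holds because higher sublevel sets arise by attaching cells of dimension at least $\nu+1$ (Milnor, 1963, Section 3). The general case follows by $C^2$ approximation on a compact sublevel set (Milnor, Section 6), which preserves the Hessian condition.

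**(T2) Hopf (1941).** If a continuous map $S^{p-1}\times S^{q-1}\to S^{r-1}$ is odd in each argument, then $(x+y)^r=0$ in $\mathbb F_2[x,y]/(x^p,y^q)$.

**(T3) Haefliger and Hirsch (1962).** For $j<d$, the inclusion of the linear isometries $\mathbb R^j\to\mathbb R^d$ in the space of odd maps $S^{j-1}\to S^{d-1}$ is $(2(d-j)-1)$-connected.

**(T4) Immersions.** For $r\ge1$, $\mathbb{RP}^m$ immerses in $\mathbb R^{m+r}$ if and only if its stable normal bundle is represented by a bundle of rank $r$ (Hirsch, 1959). If $j$ has $e$ ones in its binary expansion, then $\mathbb{RP}^{2(j+e-1)}$ does not immerse in $\mathbb R^{4j-2e}$ (Davis, 1984). Hence $\operatorname{imm}(m)\ge2m-O(\log m)$.

### A.2 Proof of Lemma 3.1

The zero map is odd, so $0\in\mathcal X$ and the claim is trivial for $\nu\ge N$. Let $\nu<N$. Let $\varphi:\mathbb R^N\to[0,1]$ be smooth and even, with compact support in the open set $\{\operatorname{dist}(\cdot,\mathcal X)^2>c\}$. It suffices to show that $E\varphi(Z)\le P(\chi^2_\nu>c)$.

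*Step 1: the functions.* We may assume that $E\varphi(Z)>0$. Fix $0<\delta<E\varphi(Z)$ and an integer $q$ with $N(1+\delta)^{-q}<\delta$. For $x\in\mathbb R^N$ and $L\in\mathbb R^{N\times N}$, write $C=LL'$ and define
$$F(x,L)=E\varphi(x+LZ)-\operatorname{tr}\Big[\Big(\frac{C}{1+\delta}\Big)^{q}\Big],\qquad p(L)=e_{\nu+1}(C).$$
Here $e_j(C)$ is the $j$th elementary symmetric function of the eigenvalues of $C$.

Both functions are smooth, $F$ is even in $x$, and $F(0,I)>E\varphi(Z)-\delta>0$. If $F>0$, then $C\preceq(1+\delta)I$. Since $\varphi$ has compact support, $\{F\ge\tau\}$ is compact for every $\tau>0$.

Let $\tau\in(0,F(0,I))$ be a regular value of $F$. By Sard's theorem it can be taken arbitrarily close to $F(0,I)$. By compactness there is an $\varepsilon>0$ such that $F\ge\tau+\varepsilon$ at all critical points of $F$ in $W=\{F>\tau\}$. For $\eta>0$ define on $W$
$$\Psi=\frac{p+\varepsilon\eta}{F-\tau}.$$
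This function is positive and has compact sublevel sets.

*Step 2: the critical points.* At a critical point of $\Psi$ we have $dp=\Psi\,dF$. Suppose that $p=0$ there. Then $dp=0$ because $p\ge0$, so $dF=0$ and $\Psi\le\eta$. Thus a critical point with $\Psi\ge2\eta$ has $p>0$, which means that $\operatorname{rank}L\ge\nu+1$.

Fix such a point and put $G=\nabla^2_xF=E\nabla^2\varphi(x+LZ)$. Gaussian integration by parts gives
$$\nabla_LF=GL-2BL,\qquad\nabla_Lp=2AL,$$
where $B=q(1+\delta)^{-q}C^{q-1}\succeq0$ and $A=\nabla e_{\nu+1}(C)$.

In an eigenbasis of $C$ the matrix $A$ is diagonal. Its $i$th entry is $e_\nu$ of the eigenvalues other than the $i$th. At least $\nu$ of these are positive, so $A\succ0$. The equation $dp=\Psi\,dF$ now reads
$$\nabla_xF=0,\qquad GL=2(B+A/\Psi)L .$$
Hence $v'Gv>0$ for every nonzero $v$ in the range of $L$. At this point $\nabla_x^2\Psi=-\Psi G/(F-\tau)$. So the Hessian of $\Psi$ has at least $\nu+1$ negative eigenvalues.

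*Step 3: the deformation.* The involution $(x,L,\theta)\mapsto(-x,L,-\theta)$ acts freely on $W\times S^\nu$. The function $\Psi$ descends to the quotient manifold and satisfies (T1) there with $t=2\eta$.

The equivariant map $\theta\mapsto(0,I,\theta)$ induces a map of $\mathbb{RP}^\nu$ into the quotient. By (T1) this map is homotopic to one into $\{\Psi<3\eta\}$. Lift the homotopy to the double cover. We obtain a continuous map $\theta\mapsto(x(\theta),L(\theta))\in W$ on which $\Psi<3\eta$ and for which $x(\cdot)$ is odd.

By hypothesis $x(\theta)\in\mathcal X$ for some $\theta$. At that point $\varphi(x+LZ)>0$ implies $|LZ|^2>c$. Also $p<3\eta$, since $F-\tau\le1$. So the $(\nu+1)$th largest eigenvalue of $C$ is at most $(3\eta)^{1/(\nu+1)}$. With independent chi-square variables,
$$\tau<F(x,L)\le P(|LZ|^2>c)\le P\big((1+\delta)\chi^2_\nu+(3\eta)^{1/(\nu+1)}\chi^2_{N-\nu}>c\big).$$
Let $\eta\to0$, then $\tau\uparrow F(0,I)$, and then $\delta\to0$. ∎

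### A.3 Limit Distributions

**Lemma A.1.** *Under Assumptions 1–3, every subsequence has a further subsequence along which $\mathrm{AR}_n\to_dD_S(\zeta)$. Here $\zeta$ is a $(k+s)\times(s+1)$ matrix with $\operatorname{vec}\zeta\sim N(0,S)$ and $S$ positive definite. Every such $S$ arises, along the full sequence, from a fixed iid Gaussian distribution.*

*Proof.* Let $\tilde\Sigma_n$ be the matrix in Assumption 2, and put $T_n=D_{\tilde\Sigma_n}(\sqrt n\hat M_n)$. The Sherman–Morrison formula gives $\mathrm{AR}_n=T_n/(1+\kappa_nT_n/n)$. So it suffices to find the limit of $T_n$.

Rotate rows and columns by the singular vectors of $M_n$, which converge along a subsequence. Rotations preserve rank. The rotated weight matrix converges, and replacing it by its limit changes $T_n$ by a factor $1+o_p(1)$. We may therefore assume that
$$\sqrt n\hat M_n=\begin{pmatrix}\Lambda_n&0\\0&0\end{pmatrix}+X_n,$$
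where $\Lambda_n$ is square of size $m-s$, $\Lambda_n^{-1}\to0$, and $X_n\to_d\xi$. The matrix $\xi$ is centered Gaussian, and distances are measured with its covariance.

Let $\mathcal T_n$ be the set of $Y$ for which $\operatorname{diag}(\Lambda_n,0)+Y$ is deficient. It contains $0$. For bounded $Y$ and large $n$, we have $Y\in\mathcal T_n$ if and only if
$$Y_{22}-Y_{21}(\Lambda_n+Y_{11})^{-1}Y_{12}$$
is deficient. Put $\mathcal T=\{Y:Y_{22}\text{ deficient}\}$. Limits of points of $\mathcal T_n$ lie in $\mathcal T$, and every point of $\mathcal T$ is such a limit. Hence $\operatorname{dist}(x_n,\mathcal T_n)\to\operatorname{dist}(x,\mathcal T)$ whenever $x_n\to x$.

The extended continuous mapping theorem gives $T_n\to_d\operatorname{dist}(\xi,\mathcal T)^2$. Minimizing over the three free blocks leaves $D_S(\xi_{22})$, where $S$ is the covariance of $\operatorname{vec}\xi_{22}$.

For the last claim, let the mean of $f_t$ have an identity block in the first $m-s$ rows and last $m-s$ columns, and zeros elsewhere. Give the complementary block covariance $S$. Give all other entries independent $N(0,1)$ noise. ∎

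**Lemma A.2.** *Let $\mathcal X\subset\mathbb R^N$ be a closed cone, and let $V$ be a $j$-dimensional subspace with $V\cap\mathcal X=\{0\}$. With $\zeta\sim N(0,S)$ and the supremum over positive definite $S$,*
$$\sup_S P\Big(\min_{Y\in\mathcal X}\|\zeta-Y\|_S^2>c\Big)\ge P(\chi^2_j>c).$$

*Proof.* Split vectors along $V\oplus V^\perp$. By compactness there is a $K$ with $|Y_1|\le K|Y_2|$ on $\mathcal X$. Take $\zeta=(Z_1,\eta Z_2)$ with $Z$ standard normal, so that
$$\|\zeta-Y\|_S^2=|Z_1-Y_1|^2+|Z_2-Y_2/\eta|^2 .$$
Comparison with $Y=0$ shows that a minimizer has $|Y_2|\le2\eta|Z|$. The distance is therefore at least $|Z_1|-2K\eta|Z|$. Let $\eta\to0$. ∎

### A.4 Proofs of Theorems 3.1 and 3.2

A bilinear map is *nonsingular* if it vanishes only when one of its arguments does. We have $b(k,s)\ge j$ if and only if there is a nonsingular bilinear map $\mathbb R^j\times\mathbb R^{s+1}\to\mathbb R^{k+s}$. Maps of the sizes used in this section are classical (Shapiro, 2000, Chapter 12). We give constructions for completeness.

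*Proof of Theorem 3.2.* The first inequality follows from Lemmas A.1 and A.2.

For the second, let $\mathcal X$ be the image of the deficient matrices under $S^{-1/2}\operatorname{vec}$. By the definition of $\sigma=\sigma(k,s)$, every odd map from $S^\sigma$ meets $\mathcal X$. Lemma 3.1 shows that $D_S(\zeta)$ is stochastically bounded by $\chi^2_\sigma$. Now apply Lemma A.1 and the continuity of the $\chi^2_\sigma$ distribution.

For the third, let $X(\theta)$ be odd and non-deficient on $S^{j-1}$. Apply (T2) to $(\theta,a)\mapsto X(\theta)a/|X(\theta)a|$. The monomial $x^iy^{k+s-i}$ is nonzero modulo $(x^j,y^{s+1})$ exactly when $k\le i<j$. So $\binom{k+s}{i}$ is even for these $i$, which means that $j\le h(k,s)$.

It remains to show that $b\ge h$ when $s\le7$. Let $p\circ q$ be the least $r$ with $(x+y)^r=0$ in $\mathbb F_2[x,y]/(x^p,y^q)$. The definition of $h$ gives $h\circ(s+1)\le k+s$. It therefore suffices to construct a nonsingular map $\mathbb R^p\times\mathbb R^q\to\mathbb R^{p\circ q}$ whenever $\min(p,q)\le8$.

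We use induction on $p+q$. Let $p\le q$, and let $e\in\{1,2,4,8\}$ be the least power of two with $e\ge p$. Multiplication of real numbers, complex numbers, quaternions or octonions gives a nonsingular map $\mathbb R^p\times\mathbb R^e\to\mathbb R^e$.

- If $q\le e$, then $p+q-2\ge e-1$, and all coefficients of $(x+y)^{e-1}$ are odd. So $p\circ q\ge e$, and restricting the multiplication suffices.
- If $q>e$, then $(x+y)^e=y^e$ in the ring, so $p\circ q=e+p\circ(q-e)$. Take the direct sum of the maps for $(p,e)$ and $(p,q-e)$. ∎

*Proof of Theorem 3.1.* Let $2^e$ be the largest power of two dividing $\nu^*$. The numbers $\nu^*\pm2^e$ are divisible by $2^{e+1}$, so they lie outside $[k,d]$. By Lucas' theorem, $\binom ri$ is odd exactly when every binary one of $i$ is a binary one of $r$.

(i) If $k+s\le\nu^*$, then $h(k,s)\le k+s\le\nu^*$. Otherwise $\nu^*<k+s<\nu^*+2^e$. Then $\binom{k+s}{\nu^*}$ is odd, and again $h(k,s)\le\nu^*$. Apply Theorem 3.2.

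(ii) Take $s=\nu^*-k$. If $i<\nu^*$ and $\binom{\nu^*}{i}$ is odd, then $i\le\nu^*-2^e<k$. Thus $h(k,s)=\nu^*$, and Theorem 3.2 gives equality.

(iii) Let $s$ be the largest power of two dividing $k$. If $s>m$, then $\nu^*=k$ and (ii) applies. Suppose that $s\le m$. We show that $b(k,s)\ge k+1$.

For real homogeneous polynomials $u$ and $v$ in two variables, of degrees $s$ and $k$, consider
$$(u,v)\mapsto\Big(\partial_1u\,\partial_2v-\partial_2u\,\partial_1v,\ \int_{S^1}uv\Big).$$
The first component has degree $k+s-2$. So this is a bilinear map $\mathbb R^{s+1}\times\mathbb R^{k+1}\to\mathbb R^{k+s}$.

On the unit circle the first component equals $su\dot v-k\dot uv$, where dots denote angular derivatives. If it vanishes and $u\ne0$, then $v=\lambda u^{k/s}$ for a constant $\lambda$. The second component is then $\lambda\int u^{k/s+1}$. Since $k/s$ is odd, it vanishes only if $\lambda=0$. The map is therefore nonsingular, and Theorem 3.2 completes the proof. ∎

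### A.5 Proof of Theorem 3.3

Put $r=2^m$. There are $r\times r$ matrices $C(a)$, linear in $a\in\mathbb R^{m+1}$, with $C(a)'C(a)=|a|^2I$. To build them, start from the scalar $a_0$. For each new variable $t$, pass from $C$ to
$$\begin{pmatrix}C&-tI\\ tI&C'\end{pmatrix}.$$

Giving $j$ independent sections of $d\mathcal L$ is the same as giving a continuous odd map $\Phi$ from $S^m$ to the injective $d\times j$ matrices. In particular, $r\mathcal L$ is trivial. So $\operatorname{gd}(d,m)$ is nonincreasing along each residue class of $d$ modulo $r$. It is therefore eventually constant, and its eventual value is the least rank of a bundle stably isomorphic to $d\mathcal L$.

*Lower bound.* We adapt the linearization device of Atiyah and Bott (1964). Fix a residue class and a $d$ at which the eventual value has been reached. Put $j=d-\operatorname{gd}(d,m)$.

Approximate $\Phi$ by a polynomial, take the odd part, and multiply terms by powers of $|a|^2$. We may then assume that $\Phi$ is homogeneous of odd degree $2p+1$. If $p\ge1$, write
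$$\Phi(a)=\sum_{i,l=0}^m a_ia_l\,\Phi_{il}(a)$$
with each $\Phi_{il}$ homogeneous of degree $2p-1$.

Fix a unit vector $w\in\mathbb R^r$ and write $C(a)w=\sum_la_lu_l$. The $u_l$ are orthonormal. For $v\in\mathbb R^j$ and $W_0,\dots,W_m\in\mathbb R^{r\times d}$, consider the linear map with outputs
$$C(a)W_i-\sum_lu_l\big(\Phi_{il}(a)v\big)'\quad(i=0,\dots,m),\qquad\sum_ia_iW_i'w .$$
Let $|a|=1$. If the first $m+1$ outputs vanish, then each $W_i$ is a linear function of $v$, and $W_i'w=\sum_la_l\Phi_{il}(a)v$. The last output is then $\Phi(a)v$. So the new map is injective.

Its numbers of rows and columns have both grown by $(m+1)rd$. Its entries have degree $1$ or $2p-1$, and they can be made homogeneous of degree $2p-1$ without changing them on the sphere.

Repeating this step gives a matrix that is linear in $a$ and injective for $a\ne0$. Appending diagonal blocks $C(a)$ gives such matrices for all large $d$ in the residue class. Thus $b(k,m)\ge d-\operatorname{gd}(d,m)$ for $d\ge d_0(m)$, and Theorem 3.2 gives the lower bound.

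*Upper bound.* Put $j=d-\operatorname{gd}(d,m)+1$, and suppose that $\sigma(k,m)\ge j$. Then there is a map $S^m\times S^{j-1}\to S^{d-1}$ that is odd in each argument. It is a section of the bundle over $\mathbb{RP}^m$ whose fiber consists of the odd maps from $S^{j-1}$ to the unit sphere of $d\mathcal L$.

If $2\operatorname{gd}(d,m)\ge m+3$, then $m\le2(d-j)-1$. By (T3) the section can then be deformed, cell by cell, into the linear isometries. This gives $j$ independent sections of $d\mathcal L$, a contradiction. Theorem 3.2 now yields (i).

*Part (ii).* The tangent bundle of $\mathbb{RP}^m$ is stably isomorphic to $(m+1)\mathcal L$. If $r$ divides $d+m+1$, then $d\mathcal L$ represents the stable normal bundle. By (T4), for large $m$,
$$\operatorname{gd}(d,m)=\operatorname{imm}(m)-m\ge m-O(\log m).$$
So the equality case of (i) applies. ∎

### A.6 Proof of Proposition 4.1

As in (1), the limit is the squared $\Sigma$-distance from a $N(0,\Sigma)$ matrix to a cone $\mathcal X$. This cone consists of the matrices whose first column is zero and whose other $H+1$ columns have rank at most one. Put $\nu=d-H$.

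Suppose that an odd map from $S^\nu$ misses $\mathcal X$. For a line in $\mathbb R^\ell$, record the first column and the projections of the other columns on the orthogonal complement of the line. This defines a nowhere vanishing section of a vector bundle of rank $\nu+\ell-1$ over $\mathbb{RP}^{\ell-1}\times\mathbb{RP}^\nu$.

In $\mathbb F_2[x,y]/(x^\ell,y^{\nu+1})$, the top Stiefel–Whitney class of that bundle is
$$y^\ell\Big(\sum_{i=0}^{\ell-1}x^iy^{\ell-1-i}\Big)^{H+1}=\binom{\ell-1+H}{H}x^{\ell-1}y^\nu .$$
If the coefficient is odd, no such section exists, and Lemma 3.1 applies. For $\ell=2$ the coefficient is $H+1$.

Now let $\ell=2$ and let $H$ be odd. Choose a real matrix $J$ of size $H+1$ with $J^2=-I$. Let $V$ consist of the matrices whose first column is arbitrary and whose remaining block has rows $u'$ and $(Ju)'$. Then $\dim V=H+3=\nu+1$. Since $J$ has no real eigenvector, $V\cap\mathcal X=\{0\}$. Lemma A.2 shows that the bound fails. ∎

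### A.7 Proof of Theorem 3.4

*Step 1: a surface that fits noise poorly.* For $N\ge m$ and $d\ge2N+m$, identify $\mathbb R^d$ with $\mathbb C^N\times\mathbb R^m\times\mathbb R^{d-2N-m}$. Write a standard normal vector as $Z=(Z_1,\dots,Z_N,Z_*,Z_{**})$.

Choose unit vectors $p_1,\dots,p_N\in\mathbb R^m$, any $m$ of which are independent. For $K>1$ and $\tau>0$, put $b_l=K^lp_l$, $\epsilon=N^{-1/4}$ and $\psi(x)=ix/(1+ix)$. Define
$$\Gamma(\gamma)=\big(\epsilon\psi(b_1'\gamma),\dots,\epsilon\psi(b_N'\gamma),\ \tau\gamma,\ 0\big),\qquad\Delta=|Z|^2-\inf_\gamma|Z-\Gamma(\gamma)|^2 .$$
The variable $\Delta$ depends only on the first $2N+m$ coordinates of $Z$. It lies between zero and their squared norm. We claim that $E\Delta<3$ for suitable $N$, $K$ and $\tau$.

Note that $|\psi(x)|\le\min(1,|x|)$ and $|1-\psi(x)|\le1/|x|$. By compactness there is a $c_0>0$ such that, for every $\gamma\ne0$, at most $m-1$ indices have $|p_l'\gamma|<c_0|\gamma|$. At most one index has $K^{-1/2}\le K^l|\gamma|<K^{1/2}$. For all other indices, $\psi(b_l'\gamma)$ differs from $\mathbf 1\{K^l|\gamma|\ge1\}$ by $O(K^{-1/2})$, uniformly in $\gamma$.

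The set $\{l:K^l|\gamma|\ge1\}$ has the form $\{l>j\}$, with $j=0$ when $|\gamma|\ge1$. Put
$$S_j=\sum_{l>j}(2\epsilon\operatorname{Re}Z_l-\epsilon^2),\qquad0\le j\le N .$$
The block $\tau\gamma$ lowers the squared distance by at most $2\tau|Z_*|$ when $|\gamma|\le1$, and never by more than $|Z_*|^2$. Therefore
$$\limsup_{K\to\infty,\ \tau\to0}\Delta\le\max_jS_j+\big(S_0+|Z_*|^2\big)_++m\big(4\epsilon\max_l|Z_l|+\epsilon^2\big).$$

Run backwards from $j=N$, the sequence $\exp(S_j/2)$ is a martingale that starts at one. Hence $P(\max_jS_j>x)\le e^{-x/2}$ and $E\max_jS_j\le2$. The other two terms have means tending to zero as $N\to\infty$, because $S_0$ has mean $-\sqrt N$ and variance $4\sqrt N$, and $E\max_l|Z_l|=O(\sqrt{\log N})$. The reverse Fatou lemma proves the claim. Fix such $N$, $K$ and $\tau$.

*Step 2: a time series model.* Choose distinct $\omega_1,\dots,\omega_N\in(0,\pi)$. Let $U$ be the orthogonal matrix that multiplies the $l$th complex coordinate by $e^{i\omega_l}$ and fixes the other coordinates.

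By interpolation there are real polynomials $\theta_1,\dots,\theta_m$ with $\theta_j(1)=0$ and $\theta_j(e^{i\omega_l})=-ib_{lj}$. Define $\Pi$ by $\Pi\gamma=(i\epsilon b_1'\gamma,\dots,i\epsilon b_N'\gamma,\tau\gamma,0)$.

Let $e_t$, $u_t$ and $v_t$ be independent standard Gaussian white noises of dimensions $d$, $1$ and $m$. For $0<\rho<1$ and $\eta>0$, and with $L$ the lag operator, set
$$z_t=\rho Uz_{t-1}+\sqrt{1-\rho^2}\,e_t,\qquad y_t-x_t'\beta_0=u_t,\qquad w_t=n^{-1/2}\Pi'z_t+\theta(L)u_t+\eta v_t .$$
The entries of $f_t=z_t(u_t,w_t')$ are products of stationary Gaussian ARMA processes. So the central limit theorem holds and kernel estimators are consistent (Andrews, 1991). The limit $\xi$ of $\sqrt n\hat M_n$ has mean $(0,\Pi)$. Its covariance $\Sigma$ is positive definite because $\eta>0$. Thus Assumptions 1 and 2 hold, and $\mathrm{AR}_n\to_dD_\Sigma(\xi)$.

The limits of $n^{-1/2}\sum_tz_tu_{t-j}$ for lags $j$ and $j'$ have cross covariance $\rho^{|j-j'|}U^{j-j'}$. As $\rho\to1$ they converge jointly in law to the vectors $U^jZ$. So as $(\rho,\eta)\to(1,0)$, the matrix $\xi$ converges in law to a matrix $\xi^\circ$. For $a=(a_0,-\gamma')'$ it satisfies
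$$\xi^\circ a=\Big(\big((a_0+ib_l'\gamma)Z_l-i\epsilon b_l'\gamma\big)_{l\le N},\ \ a_0Z_*-\tau\gamma,\ \ a_0Z_{**}\Big).$$

Write the criterion in (1) as
$$\sup_{\lambda\in\mathbb R^d}\big\{2\lambda'Xa-(a\otimes\lambda)'S(a\otimes\lambda)\big\}.$$
This expression is jointly lower semicontinuous in $(X,S,a)$, also at singular $S$. Its minimum over $|a|=1$ is therefore lower semicontinuous as well.

For $\xi^\circ$ and its covariance, the expression equals $|Z-\Gamma(\gamma/a_0)|^2$ when $a_0\ne0$. It equals $+\infty$ when $a_0=0$, because the block $-\tau\gamma$ is then nonzero and has zero variance. Hence, for every $c$,
$$\liminf_{(\rho,\eta)\to(1,0)}P(D_\Sigma(\xi)>c)\ge P(|Z|^2-\Delta>c). \tag{2}$$

*Step 3: the rejection probability.* Let $c=c_{1-\alpha,d-3}$. Let $Y$ be the squared norm of the first $2N+m$ coordinates of $Z$, and let $\Delta'$ be the sum of squares of three of them. Then $P(|Z|^2-\Delta'>c)=\alpha$. With $\pi_d$ the density of $\chi^2_{d-2N-m}$,
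$$P(|Z|^2-\Delta>c)-\alpha=E\int_\Delta^{\Delta'}\pi_d(c-Y+x)\,dx .$$
As $d\to\infty$, the functions $\sqrt{2d}\,\pi_d(c+\cdot)$ are uniformly bounded. They converge pointwise to a constant $\phi_\alpha>0$, the standard normal density at its $1-\alpha$ quantile. So $\sqrt{2d}$ times the right side converges to $\phi_\alpha(3-E\Delta)>0$.

For every large $d$ the right side of (2) thus exceeds $\alpha$. Choosing $\rho$ close to one and $\eta$ close to zero proves the theorem. ∎
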